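# Bellman Residual Minimization for Control: A Counterexample and Accelerated Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yang state that minimum-norm subgradient descent with Armijo backtracking finds Clarke stationary points of the squared control Bellman residual, and that it converges to $Q^*$ in the tabular case. We show that both statements fail on a problem with one state and two actions, and we replace them with a stronger theorem. For every finite discounted problem and every full-rank feature matrix, a constant-step method that penalizes action gaps produces a sequence converging to a Clarke stationary point. The rate is $(1-\sqrt{\mu/L})^k$, where $\mu$ and $L$ bound the curvature of the policy-evaluation residuals. Thus the nonconvex, nonsmooth control objective admits the asymptotic rate of Nesterov's method for policy evaluation, with no assumption on ties between actions. We also give explicit global bounds. In the tabular case, we prove that Baird's residual gradient method with a small constant step converges linearly from every initial point, with polynomial constants that hold for the hard maximum and for all softmax temperatures.

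## 1 Introduction

Bellman residual minimization [3] treats the Bellman equation as a least-squares problem. It is attractive under function approximation because it does not need a projected Bellman operator to be a contraction. Lee and Yang [12] study the control Bellman residual (CBR) objective
$$f(\theta)=\tfrac12\|TQ_\theta-Q_\theta\|_2^2,\qquad Q_\theta=\Phi\theta,$$
where $T$ is the Bellman optimality operator. Their main convergence result [12, Theorem 3] concerns descent along the minimum-norm Clarke subgradient with Armijo steps. It asserts that all limit points are stationary, and its tabular version [12, Theorem 5] asserts convergence to $Q^*$. Neither gives a rate.

In this paper, we first show that these assertions are false (Theorem 1). We then change the search direction and obtain the following results under linear function approximation (LFA).

- The whole sequence converges to a Clarke stationary point at the accelerated rate $(1-\sqrt{\mu/L})^k$. With a randomized option, the limit is almost surely a strict local minimizer (Theorem 2).
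- A stationarity measure obeys a global $O(1/N)$ bound. Accuracy $\varepsilon$ is also reached within a number of iterations that is logarithmic in $1/\varepsilon$ and, for a fixed number of features, polynomial in $L/\mu$ and in the number of state-action pairs (Theorem 3).
- From any initial point, the objective decreases geometrically to the level at which the features can evaluate policies (Theorem 5).

Next, we return to the unmodified subgradient. In the tabular case, replacing the line search by a small constant step gives global linear convergence, whichever subgradient is selected (Theorem 4). The same proof covers the soft control Bellman residual (SCBR). There it removes the dependence of the step size and rate in [12, Theorem 10] on the temperature, the rewards, and the initial point (Theorem 6).

## 2 Related work

Baird [3] introduced residual gradient methods. Scherrer [19] interpreted the residual minimizer for policy evaluation as an oblique projection. Lee and Yang [12] extended this interpretation to control and described the piecewise quadratic structure and the subdifferential of $f$. Our counterexample does not affect those results. Yang, Lim, and Lee [22] derived error bounds for soft residuals in weighted $L_p$ norms. Munos [14] bounded the error of approximate policy iteration by the accuracy with which individual policies can be evaluated, and Theorem 5 is a bound of that type for a convergent method. Zhou, Mo, and Yu [23] proved global linear and local superlinear convergence of a line-search quasi-Newton method for the tabular state-value residual. Their method approximately solves policy-evaluation equations and does not address function approximation.

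Piot, Geist, and Pietquin [17] treated the control residual as a difference of convex (DC) functions. Cui, Pang, and Sen [6] studied a class of composite problems that contains the CBR objective. They proved convergence of a majorization method to directional stationary points, using Kurdyka–Łojasiewicz (KL) theory for the whole sequence. Wen, Chen, and Pong [20] proposed a DC method that extrapolates the smooth part while linearizing the concave part at the unextrapolated iterate, and we borrow this device. Convergence to stationary points is therefore known for other algorithms. The linear rates supplied by KL arguments, however, depend on an unspecified local constant. To our knowledge, the rate in Theorem 2, which is accelerated and involves only policy-evaluation constants, is new.

Wolfe [21] showed that steepest descent can stall at a kink. Asl and Overton [1] analyzed this failure for Armijo–Wolfe steps on $a|x_1|+x_2$, and Theorem 1 carries their mechanism over to a Bellman residual. Davis et al. [7] proved that bounded subgradient sequences with suitable diminishing steps have stationary limit points on tame functions, without a rate. The constant-step analysis of Davis et al. [8] assumes weak convexity, which $f$ generally lacks.

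Several other ingredients are classical. Penalizing inactive pieces comes from Pshenichnyi's linearization method [18]. The momentum and its potential function are Nesterov's [15], and the selection among candidate points follows [4, 13]. Hinder, Sidford, and Sohoni [11] exploit the fact that acceleration needs convexity inequalities at only two comparison points. Our probes draw on subgradient aggregation [21], Blackwell's averaging argument [5], and dense or random exploration [2, 16].

## 3 Preliminaries

### 3.1 Markov decision problem

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, let $n=|\mathcal S||\mathcal A|$, and let $\gamma\in(0,1)$. The transition matrix is $P\in\mathbb R^{n\times|\mathcal S|}$ and the expected reward is $R\in\mathbb R^n$. The feature matrix $\Phi\in\mathbb R^{n\times m}$ has rows $\phi(s,a)^\top$ and full column rank. With $V_\theta(s)=\max_aQ_\theta(s,a)$, we write
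$$\delta(\theta):=TQ_\theta-Q_\theta=R+\gamma PV_\theta-Q_\theta,\qquad f(\theta)=\tfrac12\|\delta(\theta)\|^2 .$$
Unmarked norms are Euclidean. Since $T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^*$,
$$\|Q_\theta-Q^*\|_\infty\le\frac{\sqrt{2f(\theta)}}{1-\gamma}.\tag{1}$$

### 3.2 Definitions and notation

For a stochastic policy $\beta$, let $(\Pi^\beta Q)(s)=\sum_a\beta(a|s)Q(s,a)$, and put
$$A_\beta:=\gamma P\Pi^\beta-I,\qquad \Psi_\beta:=A_\beta\Phi,\qquad \delta^\beta(\theta):=R+\Psi_\beta\theta,\qquad f^\beta:=\tfrac12\|\delta^\beta\|^2 .$$
Thus $f^\beta$ is the residual objective for evaluating $\beta$. We fix constants $0<\mu<L$ such that
$$\mu\|v\|^2\le\|\Psi_\beta v\|^2\le L\|v\|^2\qquad\text{for all }\beta\text{ and }v.\tag{2}$$
By Lemma A.1, one may always take
$$\mu=\frac{(1-\gamma)^2\sigma_{\min}(\Phi)^2}{n},\qquad L=(1+\gamma\sqrt n)^2\sigma_{\max}(\Phi)^2.\tag{3}$$

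The *action gap* and the *state weight* are the following vectors in $\mathbb R^{|\mathcal S|}$:
$$\Delta^\beta_\theta:=V_\theta-\Pi^\beta Q_\theta\ge0,\qquad \nu(\theta):=\gamma P^\top\delta(\theta).$$
By definition,
$$\delta(\theta)=\delta^\beta(\theta)+\gamma P\Delta_\theta^\beta.\tag{4}$$
A policy $\beta$ is *greedy at* $\theta$ if $\Delta^\beta_\theta=0$. We denote by $\pi_\theta$ the deterministic greedy policy that maximizes $(Q_\theta(s,a),\phi_1(s,a),\dots,\phi_m(s,a))$ lexicographically, with any remaining tie broken by the action index.

The Clarke subdifferential $\partial f(\theta)$ is the convex hull of all limits of gradients at points tending to $\theta$. By [12, Theorem 1], each of its elements equals $\Psi_\beta^\top\delta(\theta)$ for some $\beta$ greedy at $\theta$. The proofs of our results are collected in the Appendix.

## 4 Control Bellman residual (CBR)

The method of [12] is $\theta_{k+1}=\theta_k-\alpha_kg_k$, where $g_k$ is the minimum-norm element of $\partial f(\theta_k)$. Given $\bar\alpha>0$ and $\xi,\sigma\in(0,1)$, the step $\alpha_k$ is the first member of $\bar\alpha,\bar\alpha\xi,\bar\alpha\xi^2,\dots$ that passes the Armijo test. Where $f$ is smooth, this test reads
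$$f(\theta_{k+1})\le f(\theta_k)-\sigma\alpha_k\|g_k\|^2.\tag{5}$$

**Theorem 1.** *Consider the tabular problem with one state, two actions, and rewards $0$ and $1$. Suppose that*
$$\sigma>\frac{(1-\gamma)^2}{(1-\gamma)^2+\gamma^2}.$$
*There is a nonempty open set such that, for every $\bar\alpha$ and $\xi$ and almost every initial point in that set, the above method converges to a point that is not Clarke stationary. The set can be chosen so that the limits are arbitrarily far from $Q^*$.*

Every $\sigma$ is covered by taking $\gamma$ close to one. For $\gamma=0.9$ this is the problem used as an example in the appendix of [12], and the condition is $\sigma>1/82$. The error in [12] lies in its lemma on uniform Armijo steps. The quadratic upper bound used there fails when a step crosses a convex kink that is inactive at its starting point.

### 4.1 Gap-penalized gradient

The sign of $\nu_s$ determines whether a tie in state $s$ contributes a convex or a concave kink. Only the convex kinks obstruct descent, so we treat the two kinds differently.

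Given $y\in\mathbb R^m$ and a deterministic policy $\pi$, consider the problem
$$\min_\beta\ \ \frac\alpha2\|\Psi_\beta^\top\delta(y)\|^2+\langle\nu(y),\Delta_y^\beta\rangle
\quad\text{subject to }\beta(\pi(s)|s)=1\text{ whenever }\nu_s(y)\le0.\tag{6}$$
This is a convex quadratic program over a product of simplices. For a solution $\beta$, define the *gap-penalized gradient*
$$g(y,\pi):=\Psi_\beta^\top\delta(y).$$
By strict convexity of the squared norm, it does not depend on the solution chosen. Compared with the minimum-norm problem in [12], problem (6) admits nongreedy actions in states of positive weight and charges for their gaps.

**Proposition 1.** *Let $0<\alpha\le1/L$, let $\beta$ solve (6), and put $p=y-\alpha g(y,\pi)$. If $\pi$ is greedy at $x$, then $\langle\nu(y),\Delta_x^\beta\rangle\ge0$ and*
$$f(p)+\frac{\|p-x\|^2}{2\alpha}+\langle\nu(y),\Delta_x^\beta\rangle\le f(x)+\frac{1-\alpha\mu}{2\alpha}\|y-x\|^2.\tag{7}$$

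Apart from the nonnegative gap term, this is the inequality that a gradient step satisfies on a smooth, strongly convex function. It holds here even though $x$, $y$, and $p$ may have three different greedy policies.

Let $\omega(\theta)\ge0$ be the optimal value of (6) for $y=\theta$ and $\pi=\pi_\theta$. Taking $x=y=\theta$ in (7) gives
$$f\big(\theta-\alpha g(\theta,\pi_\theta)\big)\le f(\theta)-\omega(\theta).\tag{8}$$
If $\omega(\theta)\le\varepsilon$, then some policy $\beta$ satisfies
$$\|\Psi_\beta^\top\delta(\theta)\|^2\le 2\varepsilon/\alpha,\qquad \sum_s|\nu_s(\theta)|\,\Delta^\beta_\theta(s)\le\varepsilon.$$
Thus $\omega$ measures the error in the orthogonality condition behind the oblique projected control Bellman equation (OP-CBE) of [12].

### 4.2 Accelerated generalized gradient descent method

**Algorithm 1.** Choose $\theta_0$ and $0<\alpha\le1/L$. Put $q=\sqrt{\alpha\mu}$, $z_0=\theta_0$, and $r_k=1/(k+1)$. For $k=0,1,\dots$:

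1. Set $\pi_k=\pi_{\theta_k}$ and $y_k=(\theta_k+qz_k)/(1+q)$.
2. With a direction $d_k$ of norm at most one, compute
$$p_k=\theta_k-\alpha g(\theta_k,\pi_k),\qquad \hat p_k=y_k-\alpha g(y_k,\pi_k),\qquad b_k=\theta_k+r_kd_k.$$
3. Discard $b_k$ unless $f(b_k)\le f(\theta_k)-r_k^2/(2\alpha)$. Let $\theta_{k+1}$ be a remaining candidate with the least value of $f$.
4. Set $z_{k+1}=\theta_k+(\hat p_k-\theta_k)/q$.

The probe $b_k$ plays no part in the rates. It is included because, under LFA, the condition $\omega=0$ need not imply Clarke stationarity. We consider two rules for its direction.

- **Deterministic rule.** Put $w_k=\sum_{j<k}\nabla f^{\pi_{b_j}}(b_j)$. Take $d_k=-w_k/\|w_k\|$, or $d_k=0$ if $w_k=0$.
- **Random rule.** Draw the $d_k$ independently and uniformly from the unit sphere.

An iteration solves two instances of (6) and evaluates a fixed number of residuals. It requires no line search and no enumeration of policies. Our main result is the following.

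**Theorem 2.** *For every Markov decision problem, every full-rank $\Phi$, and every $\theta_0$, Algorithm 1 has the following properties.*

1. *For any probe directions, $\theta_k$ converges to a point $\bar\theta$, and there is $C<\infty$ such that*
$$0\le f(\theta_k)-f(\bar\theta)\le C\big(1-\sqrt{\alpha\mu}\big)^k,\qquad \|\theta_k-\bar\theta\|^2\le C\big(1-\sqrt{\alpha\mu}\big)^k\qquad(k\ge0).$$
2. *Under the deterministic rule, $0\in\partial f(\bar\theta)$.*
3. *Under the random rule, almost surely $f(\theta)\ge f(\bar\theta)+\frac\mu2\|\theta-\bar\theta\|^2$ for all $\theta$ near $\bar\theta$.*

The limit may have a nonzero residual and any number of tied actions, and the greedy policies need not stabilize. By [12, Theorem 2], the limit in parts 2 and 3 solves the OP-CBE whenever the oblique projector is defined.

The constant $C$ depends on the trajectory. The next bounds are explicit.

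**Theorem 3.** *For any probe directions, every $N\ge1$, and every $0<\varepsilon<f(\theta_0)$,*
$$\min_{k<N}\omega(\theta_k)\le\frac{f(\theta_0)}N,\qquad
\#\{k:\omega(\theta_k)>\varepsilon\}\le\min\{2^n,(3n^4)^m\}\left\lceil\frac6{\alpha\mu}\ln\frac{f(\theta_0)}\varepsilon\right\rceil.$$

In [12], an $O(1/N)$ stationarity bound is available only after smoothing the maximum. Neither bound above involves a minimum action gap or the angles between policy regions.

### 4.3 Tabular case

When $\Phi=I$, problem (6) separates over states. Completing the square shows that, for $\nu_s(Q)>0$, the distribution $\beta(\cdot|s)$ is the Euclidean projection of
$$\frac{Q(s,\cdot)+\alpha\,\delta(Q)(s,\cdot)}{\alpha\nu_s(Q)}$$
onto the probability simplex. Algorithm 1 then needs only products with $P$ and $P^\top$ and sorting. Its global rate is given in Theorem 5.

In this setting we can also keep the direction used in [12], or any other Clarke subgradient. With a constant step, this is the synchronous form of Baird's residual gradient method.

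**Theorem 4.** *Let $\Phi=I$, $\mu=(1-\gamma)^2/n$, $L=(1+\gamma\sqrt n)^2$, and $0<\alpha\le\mu/(640L)$. For any $Q_0$ and any choices $g_k\in\partial f(Q_k)$, the iterates $Q_{k+1}=Q_k-\alpha g_k$ satisfy*
$$f(Q_k)\le\frac{16}{15}\Big(1-\frac{\alpha\mu}{18}\Big)^kf(Q_0).$$

With the largest permitted step, $O\big(n^3(1-\gamma)^{-4}\ln(2/\varepsilon)\big)$ iterations give $f(Q_k)\le\varepsilon f(Q_0)$. Individual steps may increase $f$. The proof therefore uses a discounted sum of future objective values as its Lyapunov function.

### 4.4 Error bounds

To compare the iterates with $Q^*$, define the worst policy-evaluation residual
$$\mathcal E_\Phi:=\sup_\beta\min_\theta f^\beta(\theta).$$
It vanishes exactly when the Q-function of every policy lies in the range of $\Phi$, as in the tabular case. Let $\Delta_*$ be the smallest positive value of $\max_{a'}Q^*(s,a')-Q^*(s,a)$, with $\Delta_*=\infty$ if there is none. Write $\ln^+t=\ln\max\{t,1\}$.

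**Theorem 5.** *For any probe directions, the iterates of Algorithm 1 satisfy*
$$\frac{(1-\gamma)^2}2\|Q_{\theta_k}-Q^*\|_\infty^2\le f(\theta_k)\le\mathcal E_\Phi+\Big(1-\frac{\alpha\mu}6\Big)^kf(\theta_0).$$
*If $\mathcal E_\Phi=0$, there is an index*
$$k_0\le1+\frac6{\alpha\mu}\ln^+\frac{8f(\theta_0)}{(1-\gamma)^2\Delta_*^2}$$
*such that*
$$f(\theta_k)\le\frac{11f(\theta_0)}{\sqrt{\alpha\mu}}\big(1-\sqrt{\alpha\mu}\big)^{k-k_0}\qquad(k\ge k_0).$$

Take $\alpha=1/L$ and $\kappa=L/\mu$. When $\mathcal E_\Phi=0$, the method needs an initial phase whose length does not depend on the target accuracy, followed by $O(\sqrt\kappa)$ iterations per digit. In the tabular case, (3) gives $\sqrt\kappa\le2n/(1-\gamma)$.

The order $\sqrt\kappa$ cannot be improved in a dimension-free bound for first-order methods. With one action, $P=I$, and $m=n$, the objective is an arbitrary strongly convex quadratic with minimum zero, and $g$ is its gradient. The classical lower bound of order $\sqrt\kappa\ln(1/\varepsilon)$ then applies in high dimension [15, Section 2.1.4].

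## 5 Soft control Bellman residual (SCBR)

For a temperature $\lambda>0$, the soft Bellman operator $F_\lambda$ [9, 10] replaces $\max_aQ(s,a)$ by $\lambda\ln\sum_a\exp(Q(s,a)/\lambda)$. Let $Q_\lambda^*$ be its fixed point and let
$$f_\lambda(Q)=\tfrac12\|F_\lambda Q-Q\|^2.$$
Then $\nabla f_\lambda(Q)=A_\beta^\top(F_\lambda Q-Q)$, where $\beta$ is the Boltzmann policy of $Q$.

The linear rate in [12, Theorem 10] requires a step of the order of the inverse smoothness constant on a set containing the initial sublevel set. That constant can grow like $1/\lambda$, and it can grow with the initial residual. This restriction turns out to be unnecessary.

**Theorem 6.** *Let $\mu$, $L$, and $\alpha$ be as in Theorem 4. For every $\lambda>0$ and every $Q_0$, the iterates $Q_{k+1}=Q_k-\alpha\nabla f_\lambda(Q_k)$ satisfy*
$$\frac{(1-\gamma)^2}{2}\|Q_k-Q_\lambda^*\|_\infty^2\le f_\lambda(Q_k)\le\frac{16}{15}\Big(1-\frac{\alpha\mu}{18}\Big)^kf_\lambda(Q_0).$$

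## 6 Conclusion

Armijo descent on the control Bellman residual can stall far from every stationary point. Penalizing action gaps restores convergence under arbitrary linear features and gives the accelerated asymptotic rate of policy evaluation. In the tabular case, the plain residual gradient method converges linearly with a small constant step, uniformly in the temperature.

The results have limits. Under LFA we assume that (6) is solved exactly, and the limit need not be a global minimizer. In the tabular case, value iteration retains a better worst-case bound. We do not know whether the step restriction in Theorem 4 is sharp, or whether the initial phase in Theorem 5 can be accelerated.

## References

1. A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517.
2. C. Audet and J. E. Dennis. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 2006.
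3. L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
4. A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 2009.
5. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
6. Y. Cui, J.-S. Pang, and B. Sen. Composite difference-max programs for modern statistical estimation problems. *SIAM J. Optim.*, 2018.
7. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
8. D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. arXiv:1803.02461.
9. R. Fox, A. Pakman, and N. Tishby. Taming the noise in reinforcement learning via soft updates. *UAI*, 2016.
10. T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. *ICML*, 2017.
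11. O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
12. D. Lee and H. Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.
13. H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. *NeurIPS*, 2015.
14. R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
15. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
16. J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 2017.
17. B. Piot, M. Geist, and O. Pietquin. Difference of convex functions programming for reinforcement learning. *NeurIPS*, 2014.
18. B. N. Pshenichnyi. *The Linearization Method for Constrained Optimization*. Springer, 1994.
19. B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010.
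20. B. Wen, X. Chen, and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Comput. Optim. Appl.*, 2018.
21. P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Study*, 1975.
22. H. Yang, H.-D. Lim, and D. Lee. Contraction-aligned analysis of soft Bellman residual minimization with weighted $L_p$-norm for Markov decision problem. arXiv:2604.06837, 2026.
23. W. Zhou, Y. Mo, and W. Yu. A globally convergent line-search quasi-Newton method for discounted Markov decision processes. arXiv:2611.11073, 2026.

# Appendix

## A.1 Basic lemmas

**Lemma A.1.** *The constants (3) satisfy (2). Moreover, for all $x,y\in\mathbb R^m$,*
$$\mu\|x-y\|^2\le\|\delta(x)-\delta(y)\|^2\le L\|x-y\|^2.\tag{9}$$
*The same inequality holds for the soft residual.*

*Proof.* Since $P\Pi^\beta$ is row-stochastic,
$$\|A_\beta u\|\ge\|A_\beta u\|_\infty\ge(1-\gamma)\|u\|_\infty\ge\frac{1-\gamma}{\sqrt n}\|u\|,\qquad \|P\Pi^\beta u\|\le\sqrt n\,\|u\|.$$
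This proves the first claim.

For each $s$, the number $V_x(s)-V_y(s)$ lies between the smallest and largest entries of $Q_x(s,\cdot)-Q_y(s,\cdot)$. Hence $V_x-V_y=\Pi^{\beta}(Q_x-Q_y)$ for some stochastic policy $\beta$. It follows that $\delta(x)-\delta(y)=\Psi_\beta(x-y)$, and (2) gives (9). The argument also applies to log-sum-exp, which is monotone and commutes with adding a constant. ∎

In particular, $f$ is locally Lipschitz and has bounded sublevel sets.

**Lemma A.2.**

1. *For each $\bar\theta$ there is $\bar r>0$ such that every policy greedy at some $x$ with $\|x-\bar\theta\|\le\bar r$ is greedy at $\bar\theta$.*
2. *If $\pi_y$ is greedy at $\theta$, then $\nabla f^{\pi_y}(\theta)\in\partial f(\theta)$.*

*Proof.* Part 1 holds because finitely many strict inequalities persist in a neighborhood.

For part 2, let $S$ be the closed convex set on which $\pi_y$ is greedy. Consider the point $y+(t,t^2,\dots,t^m)$ with $t>0$ small. There, in each state $s$, the action $\pi_y(s)$ is strictly better than every action with a different feature vector. Thus $S$ has nonempty interior, and so it is the closure of its interior. Since $f=f^{\pi_y}$ on $S$, the vector $\nabla f^{\pi_y}(\theta)$ is a limit of gradients of $f$. ∎

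## A.2 Generalized gradient descent with Armijo steps

**Proof of Theorem 1.** Write $Q=(v-x,\,v+x)$ and put
$$\eta=1-\gamma,\qquad w=\tfrac12-\eta v,\qquad u=w+\gamma|x|.$$
The two residuals are $u\pm(x-\frac12)$, so $f=u^2+(x-\frac12)^2$. For $x\ne0$,
$$\|\nabla_Qf\|^2=2\eta^2u^2+2\big(\gamma u\operatorname{sgn}x+x-\tfrac12\big)^2,$$
and a gradient step of size $\alpha$ replaces $w$ by $w-\alpha\eta^2u$. Define the height above the line of ties $\{x=0\}$ by
$$h:=f-w^2-\tfrac14=2\gamma w|x|-x+(1+\gamma^2)x^2.$$
Note that $h\ge0$ whenever $w\ge1/(2\gamma)$.

By the assumption on $\sigma$, every sufficiently large $\hat w>1/\gamma$ satisfies
$$\sigma\big[\eta^2\hat w^2+(\gamma\hat w-\tfrac12)^2\big]>\eta^2\big(\hat w^2+\tfrac14\big).$$
Let $\hat Q$ be the point with $(x,w)=(0,\hat w)$. By continuity on each side of the line of ties, there are a closed disc $U$ of radius $\varrho\le1$ about $\hat Q$ and constants $c,M>0$ such that $w-\gamma|x|\ge1/\gamma$ on $U$ and
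$$\sigma\|\nabla f\|^2\ge2\eta^2f+c,\qquad \|\nabla f\|\le M\qquad\text{on }U\cap\{x\ne0\}.$$

Suppose that $Q_k\in U$ and $x_k\ne0$. Then (5) gives
$$0\le f(Q_{k+1})\le f(Q_k)-\alpha_k\big(2\eta^2f(Q_k)+c\big).$$
Hence $2\alpha_k\eta^2\le1$. It follows that $w_{k+1}\ge w_k-u_k/2\ge1/(2\gamma)$, and so $h(Q_{k+1})\ge0$. In addition,
$$w_k^2-w_{k+1}^2\le2\alpha_k\eta^2w_ku_k\le2\alpha_k\eta^2f(Q_k).$$
Combining these inequalities gives
$$0\le h(Q_{k+1})\le h(Q_k)-c\alpha_k.\tag{10}$$

Since $h(\hat Q)=0$, the set
$$O=\Big\{Q:\ \|Q-\hat Q\|<\frac\varrho2,\quad h(Q)<c\min\Big\{\frac{\varrho}{2M},\frac1L\Big\}\Big\}$$
is an open neighborhood of $\hat Q$. Let $Q_0\in O$. By induction using (10), as long as $x_0,\dots,x_k\ne0$ we have
$$\sum_{j\le k}\alpha_j<\min\Big\{\frac\varrho{2M},\frac1L\Big\},\qquad \sum_{j\le k}\|Q_{j+1}-Q_j\|<\frac\varrho2,\qquad Q_{k+1}\in U.$$

Each of these steps applies a map $Q\mapsto Q-\alpha\nabla f^\pi(Q)$, where $\pi$ is one of two policies and $\alpha=\bar\alpha\xi^i<1/L$. These maps form a countable family of invertible affine maps. Consequently, the points of $O$ whose orbits ever meet $\{x=0\}$ lie in a countable union of lines.

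Every other orbit from $O$ has finite length and converges to a point of $U$, where $f\ge1/\gamma^2$. Each Clarke subgradient at that point has the form $A_\beta^\top\delta$ with $A_\beta$ invertible and $\delta\ne0$. The limit is therefore not stationary. Letting $\hat w$ grow moves $U$ arbitrarily far from $Q^*$. ∎

## A.3 CBR with linear function approximation

**Proof of Proposition 1.** Write $\nu=\nu(y)$ and $g=g(y,\pi)$. We have
$$\Psi_\beta^\top\delta(y)=\sum_{s,a}\nu_s\beta(a|s)\phi(s,a)-\Phi^\top\delta(y).$$
Hence, at a solution, the derivative of the objective in (6) with respect to $\beta(a|s)$ is
$$\nu_s\big(\alpha\langle\phi(s,a),g\rangle-Q_y(s,a)\big)=-\nu_sQ_p(s,a).$$
Optimality over the simplex then yields
$$\Delta_p^\beta(s)=0\qquad\text{whenever }\nu_s>0.\tag{11}$$
It follows that $\langle\nu,\Delta_p^\beta\rangle\le0$. In states with $\nu_s\le0$, the policy $\beta$ agrees with $\pi$, which is greedy at $x$. Thus $\langle\nu,\Delta_x^\beta\rangle\ge0$.

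By (4),
$$\langle\delta(y),\delta(p)-\delta(x)\rangle=\langle g,p-x\rangle+\langle\nu,\Delta_p^\beta-\Delta_x^\beta\rangle\le\langle g,p-x\rangle-\langle\nu,\Delta_x^\beta\rangle.$$
Expanding squares and using (9), we obtain
$$\begin{aligned}
f(p)-f(x)&=\langle\delta(y),\delta(p)-\delta(x)\rangle+\tfrac12\|\delta(p)-\delta(y)\|^2-\tfrac12\|\delta(x)-\delta(y)\|^2\\
&\le\langle g,p-x\rangle-\langle\nu,\Delta_x^\beta\rangle+\tfrac L2\|p-y\|^2-\tfrac\mu2\|x-y\|^2.
\end{aligned}$$
Finally, $2\alpha\langle g,p-x\rangle=\|y-x\|^2-\|p-x\|^2-\|p-y\|^2$. Substituting this identity and using $\alpha L\le1$ gives (7). ∎

For the rest of this section, put
$$D_k=f(\theta_k)-f(\theta_{k+1}),\qquad \zeta_k=\|z_k-\theta_k\|,\qquad W_k(x)=f(\theta_k)-f(x)+\tfrac\mu2\|z_k-x\|^2.$$
By (8) and Step 3 of the algorithm,
$$D_k\ge\omega(\theta_k)\ge0,\qquad\sum_kD_k\le f(\theta_0).\tag{12}$$

**Lemma A.3.** *If $\pi_k$ is greedy at $x$, then $W_{k+1}(x)\le(1-q)W_k(x)$. Moreover, for every $k$,*
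$$\zeta_{k+1}\le\rho\,\zeta_k+\sqrt{8D_k/\mu},\qquad\text{where }\rho=\sqrt{\frac{1-q}{1+q}}.\tag{13}$$

*Proof.* Apply (7) with $y=y_k$ at the two comparison points $\theta_k$ and $x$. Drop the nonnegative gap terms and add the inequalities with weights $1-q$ and $q$. With $c=(1-q)\theta_k+qx$, every $v$ satisfies
$$(1-q)\|v-\theta_k\|^2+q\|v-x\|^2=\|v-c\|^2+q(1-q)\|\theta_k-x\|^2.$$
Since $\alpha\mu=q^2$, the result is
$$f(\hat p_k)+\frac{\|\hat p_k-c\|^2}{2\alpha}\le(1-q)f(\theta_k)+qf(x)+\frac{1-q^2}{2\alpha}\|y_k-c\|^2-\frac\mu2q(1-q)\|\theta_k-x\|^2.$$
The definitions of $z_{k+1}$ and $y_k$ give
$$\hat p_k-c=q(z_{k+1}-x),\qquad y_k-c=\frac q{1+q}\big[(z_k-x)+q(\theta_k-x)\big].$$
The second identity implies
$$\frac{1-q^2}{2\alpha}\|y_k-c\|^2=\frac\mu2(1-q)\Big[\|z_k-x\|^2+q\|\theta_k-x\|^2-\frac q{1+q}\zeta_k^2\Big].$$
The terms in $\|\theta_k-x\|^2$ cancel, and we are left with
$$f(\hat p_k)-f(x)+\frac\mu2\|z_{k+1}-x\|^2\le(1-q)\Big[W_k(x)-\frac{\mu q}{2(1+q)}\zeta_k^2\Big].\tag{14}$$
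Since $f(\theta_{k+1})\le f(\hat p_k)$, this proves the first claim.

Taking $x=\theta_k$ in (14) gives $\|z_{k+1}-\theta_k\|\le\rho\zeta_k+\sqrt{2D_k/\mu}$. If $\theta_{k+1}=\hat p_k$, then $\zeta_{k+1}=(1-q)\|z_{k+1}-\theta_k\|$, and (13) follows. Otherwise,
$$\|\theta_{k+1}-\theta_k\|^2\le2\alpha D_k\le2D_k/\mu.$$
For $p_k$ this follows from $\|p_k-\theta_k\|^2\le2\alpha\omega(\theta_k)$, and for $b_k$ it follows from the test in Step 3. The triangle inequality now gives (13). ∎

**Proof of Theorem 2.**

*Part 1.* By (12), $D_k\to0$, and so $\zeta_k\to0$ by (13). The iterates are bounded, so they have a limit point $\bar\theta$, and $f(\theta_k)$ decreases to $f(\bar\theta)$. Write $W_k=W_k(\bar\theta)$. Then
$$W_k\ge\tfrac\mu2\|z_k-\bar\theta\|^2,\qquad\liminf_kW_k=0.$$

Let $\bar r$ be given by Lemma A.2. Choose $k_1$ such that $W_{k_1}\le\mu\bar r^2/8$ and $\zeta_k\le\bar r/2$ for all $k\ge k_1$. Suppose that $k\ge k_1$ and $W_k\le\mu\bar r^2/8$. Then $\|\theta_k-\bar\theta\|\le\bar r$, so $\pi_k$ is greedy at $\bar\theta$, and Lemma A.3 gives $W_{k+1}\le(1-q)W_k$. By induction, $W_k=O((1-q)^k)$.

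The same bound follows for $f(\theta_k)-f(\bar\theta)$, for $\|z_k-\bar\theta\|^2$, and for $D_k$. Since $\rho<\sqrt{1-q}$, inequality (13) then gives $\zeta_k=O((1-q)^{k/2})$. Hence $\|\theta_k-\bar\theta\|^2=O((1-q)^k)$.

For the remaining parts we record that
$$\|\theta_k-\bar\theta\|=o(r_k),\qquad f(b_k)\ge f(\bar\theta)-\frac{r_k^2}{2\alpha}.\tag{15}$$
For a discarded probe, the second statement follows from the test in Step 3. For a retained probe, $f(b_k)\ge f(\theta_{k+1})\ge f(\bar\theta)$.

*Part 2.* Let $u_k=\nabla f^{\pi_{b_k}}(b_k)$ and $M=\sup_k\|u_k\|<\infty$. For large $k$, the policy $\pi_{b_k}$ is greedy at $\bar\theta$. Lemma A.2 and (2) then give
$$\operatorname{dist}\big(u_k,\partial f(\bar\theta)\big)\le L\|b_k-\bar\theta\|\to0.$$
Since $\partial f(\bar\theta)$ is convex, the averages also satisfy $\operatorname{dist}(w_k/k,\partial f(\bar\theta))\to0$.

It remains to show that $w_k/k\to0$. For large $k$, the convex function $f^{\pi_{b_k}}$ agrees with $f$ at both $b_k$ and $\bar\theta$. Therefore $\langle u_k,b_k-\bar\theta\rangle\ge f(b_k)-f(\bar\theta)$, and (15) yields
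$$-\langle u_k,d_k\rangle\le\varepsilon_k:=\frac{r_k}{2\alpha}+\frac{M\|\theta_k-\bar\theta\|}{r_k}\to0.$$
Thus $\langle u_k,w_k\rangle\le\varepsilon_k\|w_k\|\le\varepsilon_kMk$, and
$$\|w_{k+1}\|^2\le\|w_k\|^2+2\varepsilon_kMk+M^2.$$
Summing gives $\|w_k\|^2=o(k^2)$. Since $\partial f(\bar\theta)$ is closed, it contains $0$.

*Part 3.* Almost surely, every unit vector is a subsequential limit of $(d_k)$. Fix such an outcome. Let $0<\|\theta-\bar\theta\|\le\bar r$, and put $\pi=\pi_\theta$ and $d=(\theta-\bar\theta)/\|\theta-\bar\theta\|$. The policy $\pi$ is greedy at both ends of the segment $[\bar\theta,\theta]$, so $f=f^\pi$ on that segment.

Along a subsequence with $d_k\to d$, we have $b_k=\bar\theta+r_kd+o(r_k)$. By local Lipschitz continuity and (15),
$$\langle\nabla f^\pi(\bar\theta),d\rangle=\lim\frac{f(\bar\theta+r_kd)-f(\bar\theta)}{r_k}=\lim\frac{f(b_k)-f(\bar\theta)}{r_k}\ge0.$$
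Strong convexity of $f^\pi$ now gives $f(\theta)\ge f(\bar\theta)+\frac\mu2\|\theta-\bar\theta\|^2$. ∎

The global bounds rest on a comparison with policy evaluation.

**Lemma A.4.** *Let $\beta$ solve (6) for $y=\theta$ and $\pi=\pi_\theta$, and let $p=\theta-\alpha g(\theta,\pi_\theta)$. Then*
$$f(\theta)-\frac{6\,\omega(\theta)}{\alpha\mu}\le\min_xf^\beta(x)\le f^\beta(p)\le f(\theta)-\omega(\theta).$$

*Proof.* Abbreviate $g$, $\nu$, and $\omega$, and consider the entry of $\Pi^\beta Q_p-V_\theta$ at a state $s$. If $\nu_s>0$, it equals $V_p(s)-V_\theta(s)$ by (11). If $\nu_s\le0$, it equals $(Q_p-Q_\theta)(s,\pi_\theta(s))$. In both cases it is a convex combination of the entries of $(Q_p-Q_\theta)(s,\cdot)$. Hence there is a policy $\beta'$ with
$$\delta^\beta(p)-\delta(\theta)=-\alpha\Psi_{\beta'}g.$$
On the other hand, (4) gives
$$\langle\delta(\theta),\delta^\beta(p)-\delta(\theta)\rangle=-\alpha\|g\|^2-\langle\nu,\Delta_\theta^\beta\rangle.$$
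Therefore
$$f^\beta(p)=f(\theta)-\alpha\|g\|^2-\langle\nu,\Delta^\beta_\theta\rangle+\tfrac{\alpha^2}2\|\Psi_{\beta'}g\|^2\in\big[f(\theta)-2\omega,\ f(\theta)-\omega\big].$$

Moreover, $\nabla f^\beta(p)=g-\alpha\Psi_\beta^\top\Psi_{\beta'}g$ has norm at most $2\|g\|$. By strong convexity,
$$f^\beta(p)-\min f^\beta\le\frac{2\|g\|^2}\mu\le\frac{4\omega}{\alpha\mu}.$$
Since $\alpha\mu\le1$, we conclude that $f(\theta)-\min f^\beta\le2\omega+4\omega/(\alpha\mu)\le6\omega/(\alpha\mu)$. ∎

**Proof of Theorem 3.** The first bound follows from (12).

For the second, assign to iteration $k$ the *pattern* $B=(B_s)_{s\in\mathcal S}$, where
$$B_s=\arg\max_aQ_{p_k}(s,a)\ \text{ if }\nu_s(\theta_k)>0,\qquad B_s=\{\pi_k(s)\}\ \text{ otherwise}.$$
Let $\mathcal V_B$ be the subspace of all $x$ such that $Q_x(s,\cdot)$ is constant on $B_s$ for every $s$. All policies $\beta$ supported on $B$ give the same function $f^\beta$ on $\mathcal V_B$. Let $c_B\ge0$ be its minimum there.

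By (11), the policy in Lemma A.4 is supported on $B$, and clearly $p_k\in\mathcal V_B$. Hence $\min f^\beta\le c_B\le f^\beta(p_k)$, and Lemma A.4 gives
$$\omega(\theta_k)\le f(\theta_k)-c_B\le\frac{6\,\omega(\theta_k)}{\alpha\mu}.$$
Together with (12), this implies
$$f(\theta_{k+1})-c_B\le\Big(1-\frac{\alpha\mu}6\Big)\big(f(\theta_k)-c_B\big).$$
The objective never increases, so at the $j$th occurrence of $B$ we have $\omega(\theta_k)\le(1-\alpha\mu/6)^{j-1}f(\theta_0)$. Each pattern therefore occurs at most $\lceil\frac6{\alpha\mu}\ln\frac{f(\theta_0)}\varepsilon\rceil$ times with $\omega(\theta_k)>\varepsilon$.

There are at most $2^n$ patterns. For the other count, let $F(H,m)$ be the largest number of sign vectors in $\{-,0,+\}^H$ realized by $H$ affine functions on $\mathbb R^m$. A new hyperplane splits only the cells that it meets, each into at most three parts. Thus
$$F(H,m)\le F(H-1,m)+2F(H-1,m-1),\qquad F(0,m)=F(H,0)=1,$$
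and induction gives $F(H,m)\le(2H+1)^m$.

A pattern is determined by three sign vectors. The first two are those of the $|\mathcal S|\binom{|\mathcal A|}2$ pairwise differences of action values at $\theta_k$ and at $p_k$. Each has at most $(n|\mathcal A|)^m$ possibilities. The third is that of $\nu(\theta_k)$, which is affine in $\theta_k$ once the first is fixed. The number of patterns is therefore at most
$$(n|\mathcal A|)^{2m}(2|\mathcal S|+1)^m\le(3n^4)^m.\qquad∎$$

**Proof of Theorem 5.** Lemma A.4 gives $\omega(\theta_k)\ge\frac{\alpha\mu}6(f(\theta_k)-\mathcal E_\Phi)$. By (12),
$$f(\theta_{k+1})-\mathcal E_\Phi\le\Big(1-\frac{\alpha\mu}6\Big)\big(f(\theta_k)-\mathcal E_\Phi\big).$$
Iterating and using (1) proves the first claim.

If $\mathcal E_\Phi=0$, the limit $\bar\theta$ has $f(\bar\theta)=0$, so $Q_{\bar\theta}=Q^*$. Let $k_0$ be the first index with $f(\theta_k)<(1-\gamma)^2\Delta_*^2/8$. The first claim gives the stated bound on $k_0$. For $k\ge k_0$, inequality (1) yields $\|Q_{\theta_k}-Q^*\|_\infty<\Delta_*/2$, so $\pi_k$ is greedy at $\bar\theta$. By Lemma A.3,
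$$f(\theta_k)\le W_k(\bar\theta)\le(1-q)^{k-k_0}W_{k_0}(\bar\theta).$$

It remains to bound $W_{k_0}(\bar\theta)$. Since $\zeta_0=0$, unrolling (13) and applying the Cauchy–Schwarz inequality with (12) gives
$$\mu\zeta_k^2\le\frac{8f(\theta_0)}{1-\rho^2}\le\frac{8f(\theta_0)}q.$$
Also, $\mu\|\theta_k-\bar\theta\|^2\le2f(\theta_k)$ by (9). Hence
$$W_{k_0}(\bar\theta)\le f(\theta_{k_0})+\mu\|\theta_{k_0}-\bar\theta\|^2+\mu\zeta_{k_0}^2\le\frac{11f(\theta_0)}q.\qquad∎$$

## A.4 CBR and SCBR in the tabular case

**Proof of Theorems 4 and 6.** Let $V:\mathbb R^{|\mathcal A|}\to\mathbb R$ be the maximum or the log-sum-exp function at temperature $\lambda$. In both cases $V$ is convex and its subgradients are probability vectors. Let $\delta_k$ be the corresponding residual at $Q_k$, and let $f_k=\frac12\|\delta_k\|^2$. Both iterations have the form
$$Q_{k+1}=Q_k-\alpha g_k,\qquad g_k=A_{\beta_k}^\top\delta_k,\qquad\beta_k(\cdot|s)\in\partial V(Q_k(s,\cdot)).$$
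By (2) and (9),
$$\|\delta_{k+1}-\delta_k\|\le\alpha L\|\delta_k\|.\tag{16}$$

*Step 1: discounted averages.* Put $\tau=1/(32L)$, so that $\alpha\le\tau\mu/20$. Let $K$ be a geometric random variable with
$$\Pr(K=k)=\frac\alpha{\tau+\alpha}\Big(\frac\tau{\tau+\alpha}\Big)^k,\qquad k\ge0.$$
By (16), every sequence averaged below is $O((1+\alpha L)^{2k})$. Since $(1+\alpha L)^2<1+\alpha/\tau$, all the expectations converge absolutely. Shifting the summation index gives, for each such sequence $(a_k)$,
$$\mathbb E[a_{K+1}-a_K]=\frac\alpha\tau\,\mathbb E[a_K-a_0].\tag{17}$$
Steps 2–4 establish that
$$\mathbb Ef_K\le\Big(1-\frac{\tau\mu}{18}\Big)f_0.\tag{18}$$

*Step 2: freezing the residual.* Put
$$x_k=Q_k-Q_0,\qquad\nu=\gamma P^\top\delta_0,\qquad u_k=A_{\beta_k}^\top\delta_0,\qquad e_k=g_k-u_k.$$
Then $\|e_k\|\le L\|x_k\|$ by (2) and (9). For each state, define $h_s(v)=\nu_sV(v)-\langle\delta_0(s,\cdot),v\rangle$. Then
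$$\langle\delta_0,\delta_k-\delta_0\rangle=\sum_s\big[h_s(Q_k(s,\cdot))-h_s(Q_0(s,\cdot))\big]=H_k^++H_k^-,$$
where $H_k^+$ collects the states with $\nu_s\ge0$ and $H_k^-$ collects the others. We use the same superscripts for the corresponding coordinate blocks of vectors. By (9),
$$f_k-f_0\le H_k^++H_k^-+\tfrac L2\|x_k\|^2.\tag{19}$$

Consider the vector $u_k(s,\cdot)=\nu_s\beta_k(\cdot|s)-\delta_0(s,\cdot)$. If $\nu_s\ge0$, it is a subgradient of the convex function $h_s$ at $Q_k(s,\cdot)$. If $\nu_s<0$, it is a supergradient of the concave function $h_s$ there. Hence
$$H_k^+\le\langle u_k^+,x_k^+\rangle,\qquad H_{k+1}^--H_k^-\le-\alpha\langle u_k^-,g_k^-\rangle\le-\tfrac\alpha2\|g_k^-\|^2+\tfrac\alpha2\|e_k^-\|^2.\tag{20}$$

*Step 3: the two blocks.* Let $X_\pm^2=\mathbb E\|x_K^\pm\|^2$ and $G_\pm^2=\mathbb E\|g_K^\pm\|^2$, and put $X^2=X_+^2+X_-^2$ and $G^2=G_+^2+G_-^2$. Applying (17) to $\|x_k^\pm\|^2$ gives
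$$\mathbb E\langle g_K^\pm,x_K^\pm\rangle=-\frac{X_\pm^2}{2\tau}+\frac\alpha2G_\pm^2.\tag{21}$$
For the convex block, (20) and (21) yield
$$\mathbb EH_K^+\le-\frac{X_+^2}{2\tau}+\frac\alpha2G_+^2+LX^2.$$

For the concave block, Young's inequality gives $-\mathbb E\langle g_K^-,x_K^-\rangle\le X_-^2/(4\tau)+\tau G_-^2$. With (21), this implies $\tau G_-^2\ge X_-^2/(4\tau)-\alpha G_-^2/2$. Applying (17) to $H_k^-$ and using (20), we get
$$\mathbb EH_K^-\le-\frac\tau2G_-^2+\frac\tau2L^2X^2\le-\frac{X_-^2}{8\tau}+\frac\alpha4G_-^2+\frac{LX^2}{64}.$$

Substitute both bounds into (19). Since $(1+\frac1{64}+\frac12)L\le2L=1/(16\tau)$, we obtain, with $Y=X/\tau$,
$$\mathbb Ef_K-f_0\le-\frac\tau{16}Y^2+\frac\alpha2G^2.\tag{22}$$

*Step 4: the averaged policy.* The average $\bar\beta=\mathbb E\beta_K$ is a stochastic policy, and $\bar u:=\mathbb Eu_K=A_{\bar\beta}^\top\delta_0$. By (17), $\mathbb Ex_K=-\tau\mathbb Eg_K$. Therefore
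$$\sqrt{2\mu f_0}\le\|\bar u\|\le\|\mathbb Eg_K\|+LX\le\tfrac{33}{32}Y.\tag{23}$$

The transpose of a row-stochastic matrix does not increase the $\ell_1$ norm. Hence $\|\bar u\|_1\ge(1-\gamma)\|\delta_0\|_1$, and
$$\|\nu\|\le\|\nu\|_1\le\gamma\|\delta_0\|_1\le\frac{\gamma\sqrt n}{1-\gamma}\|\bar u\|.$$
We have $(u_K-\bar u)(s,\cdot)=\nu_s(\beta_K-\bar\beta)(\cdot|s)$, and a random probability vector has variance at most one. It follows that
$$\mathbb E\|u_K\|^2\le\|\bar u\|^2+\|\nu\|^2\le\frac{(1-\gamma)^2+\gamma^2n}{(1-\gamma)^2}\|\bar u\|^2\le\frac{\|\bar u\|^2}\mu.$$
By Minkowski's inequality, (23), and $\mu\le1$,
$$G\le\frac{\|\bar u\|}{\sqrt\mu}+LX\le\frac{17}{16}\cdot\frac Y{\sqrt\mu}.$$
Consequently,
$$\frac\alpha2G^2\le\frac\tau{40}\Big(\frac{17}{16}\Big)^2Y^2\le\frac\tau{32}Y^2.$$
Now (22) and (23) give
$$\mathbb Ef_K-f_0\le-\frac\tau{32}Y^2\le-\frac{64}{1089}\tau\mu f_0\le-\frac{\tau\mu}{18}f_0,$$
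which is (18).

*Step 5: the Lyapunov function.* Let $S_j=\mathbb Ef_{j+K}$. Every tail of the sequence is itself a run of the iteration, so (18) gives $S_j\le(1-\tau\mu/18)f_j$. In particular, $S_j\le f_j$. By (17),
$$S_{j+1}-S_j=\frac\alpha\tau(S_j-f_j)\le-\frac{\alpha\mu}{18}f_j\le-\frac{\alpha\mu}{18}S_j.$$
Thus $S_j\le(1-\alpha\mu/18)^jf_0$.

Finally, (16) gives $f_{j+k}\ge(1-\alpha L)^{2k}f_j\ge(1-2\alpha Lk)f_j$. Since $\mathbb EK=\tau/\alpha$,
$$S_j\ge(1-2\tau L)f_j=\tfrac{15}{16}f_j.$$
This proves the bound on $f_j$ in both theorems. The bound on $\|Q_k-Q_\lambda^*\|_\infty$ follows as in (1), because $F_\lambda$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. ∎
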